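# Tight round complexity bounds for learning graph partitions from vertex neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that every vertex of a hidden $n$-vertex graph knows its neighbors and may announce $b$ bits per round, where $\log n\le b\le n$. We prove that a deterministic protocol needs $\Omega(\log n/\log b)$ rounds to learn the components of the graph, or even to decide whether it is connected. This matches the algorithms of Montealegre and Todinca and of Jurdziński and Nowicki. In particular, the deterministic complexity of connectivity in the broadcast congested clique is $\Theta(\log n/\log\log n)$. The previously published lower bounds did not exclude a single round of $O(\log^3 n)$-bit messages. Our bound applies to every oracle whose answers depend on the neighborhood of one vertex.

## 1 Introduction

### 1.1 Background and Applications

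One of the basic tasks in graph learning is to recover the partition of a hidden graph into connected components. Reyzin and Srivastava [15] studied it for several oracles, and Liu and Mukherjee [11] found its exact cost with membership queries. The latter authors also introduced the query $\beta(v,S)$, which reports whether $v$ has a neighbor in $S$, and asked what other oracles can do on sparse graphs.

We consider the strongest oracle of this kind: the learner may ask a vertex *any* question about its neighborhood. Only the length of the answers and the number of rounds are limited. In distributed computing this model is called the *broadcast congested clique*, and its one-round version is called distributed sketching. The question of whether short deterministic messages can decide connectivity goes back to Becker et al. [6].

With shared randomness, one round of $O(\log^3 n)$-bit messages suffices, by the sketches of Ahn, Guha and McGregor [1]. The known deterministic protocols are much slower. Montealegre and Todinca [12] use $r$ rounds of $O(n^{1/r}\log n)$ bits, and Jurdziński and Nowicki [10] use $O(\log n/\log\log n)$ rounds of $O(\log n)$ bits. Holm and Lolck [9] recently improved on the naive one-round protocol.

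Lower bounds have lagged far behind. Pai and Pemmaraju [14] proved that $\Omega(\log n)$ rounds are needed for one-bit messages. For one round, Yu [17] proved that messages need $\Omega(\log^3 n)$ bits even with randomness, and this is also the deterministic bound recorded in [9]. Robinson and Tan [16] obtained a deterministic one-round bound of $\Omega(k)$ bits for $k$-edge connectivity. Round-query tradeoffs are known for particular oracles, such as OR queries [4]. The difficulty with arbitrary messages is that each edge is seen by two vertices, so an adversary cannot modify neighborhoods independently.

### 1.2 Our Results

#### 1.2.1 Broadcast protocols

The hidden graph has vertex set $[n]$, with $n\ge2$. In each round, all vertices simultaneously announce $b$ bits. The message of a vertex is an arbitrary function of its name, its set of neighbors and all earlier messages. The output is a function of the transcript. Logarithms are to base 2.

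**Theorem 1.1.** *There is an absolute constant $C$ such that every deterministic protocol deciding connectivity in $r\ge1$ rounds of $b$-bit messages satisfies*
$$(b+\log n)^{Cr}\ge n.$$

Allowing a vertex to use its own neighborhood when it computes the output saves at most one round. Combining the theorem with [10, 12] gives the following.

**Corollary 1.2.** *For $\log n\le b\le n$, deciding connectivity, counting the components and learning the components each have deterministic round complexity $\Theta(\log n/\log b)$.*

Thus for $b=\Theta(\log^3 n)$, randomness reduces the number of rounds from $\Theta(\log n/\log\log n)$ to one.

#### 1.2.2 Vertex-neighborhood queries

Call an oracle *local* if each query names a vertex and its answer depends only on the query and that vertex's neighborhood. Examples are $\beta(v,S)$, the number of neighbors of $v$ in $S$, and one coordinate of a product with the adjacency matrix. A batch of local queries is one round of a protocol.

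**Corollary 1.3.** *Suppose that a deterministic learner decides connectivity with $r$ batches of queries to a local oracle, receiving at most $b$ bits per vertex in each batch. Then $b\ge n^{1/(Cr)}-\log n$.*

**Remark 1.4.** The graphs in our proof have maximum degree $(b+\log n)^{O(1)}$.The proof is adversarial. After each round, the adversary retains a set of vertices among which it can still place edges quite freely without changing the transcript. It uses most of them to build gadgets that conceal, for one more round, the edges among the rest. Each round costs only a factor $(b+\log n)^{O(1)}$ in the number of retained vertices. To achieve this, we must keep the gadgets from multiplying the amount of information known about each retained vertex.

Section 2 defines the adversary's invariant and reduces Theorem 1.1 to a statement about one round. Section 3 constructs the gadgets, Section 4 proves the one-round statement, and Section 5 lists open problems.

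## 2 Graph partitions and the adversary

### 2.1 Preliminaries

We write $D$ for relative entropy and $\mathrm{TV}$ for total variation distance. We freely use the chain rule, convexity, and the inequalities
$$\mathrm{TV}(\nu,\mu)\le\sqrt{D(\nu\|\mu)},\qquad \mu(\operatorname{supp}\nu)\ge2^{-D(\nu\|\mu)},\qquad \sum_jD(\nu_j\|\mu_j)\le D\Big(\nu\,\Big\|\prod_j\mu_j\Big),$$
where the $\nu_j$ are the marginals of $\nu$. We call the last one *subadditivity*.

#### 2.1.1 Spread cells

The first lemma is a form of the density-restoring partition of Göös, Pitassi and Watson [8]. We will use it to find members of a family inside random sets, in the spirit of [2].

**Lemma 2.1.** *Let $\Omega^k$ be colored with at most $2^a$ colors. It has a partition into monochromatic cells with the following properties. Each cell fixes a set $I$ of coordinates, its* kernel*, and has some density $\mu$ on the other coordinates. Fixing $i$ further coordinates leaves density at most $2^i\mu$. For every $a'>0$, all but a $2^{-a'}$ fraction of the points lie in cells with $|I|+\log(1/\mu)\le a+a'$.*

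*Proof.* Let $R$ be what remains of a color class. Choose a subcube, fixing a set $I$ of coordinates, that maximizes $2^{-|I|}$ times the density of $R$ in it. Remove its intersection with $R$ as a cell, and repeat. Maximality gives the bound on further fixings. It also gives $|I|+\log(1/\mu)\le\log(|\Omega|^k/|R|)$. The remainders of density below $2^{-a-a'}$ have total density at most $2^{-a'}$. ∎

#### 2.1.2 Sampled boxes

**Lemma 2.2.** *Let $\mathcal F$ have measure $\mu\ge2^{-a}$, where $a\ge2$, in a product of $d$ finite probability spaces. Let $S\subseteq[d]$ be random, with $\Pr[A\subseteq S]\le(h/d)^{|A|}$ for all $A$. Draw $p\ge2$ independent samples for each coordinate in $S$. With probability at least $1-32hp\sqrt{a/d}$, every way of fixing the coordinates in $S$ to sampled values leaves $\mathcal F$ with conditional measure at least $\mu/2$.*

*Proof.* We may assume $\gamma:=hp\sqrt{a/d}\le1$. Draw samples for all $d$ coordinates. Let $f:[p]^d\to\{0,1\}$ be the indicator of $\mathcal F$ on the sampled box, let $Z$ be its mean, and let $f=\sum_Af_A$ be its orthogonal decomposition. The general hypercontractivity theorem [13, Chapter 10] gives
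$$\sum_A(pa)^{-|A|}\|f_A\|_2^2\le\|f\|_{1+1/a}^2=Z^{2a/(a+1)}.$$
Since $\|f_A\|_\infty\le p^{|A|/2}\|f_A\|_2$, the Cauchy–Schwarz inequality yields
$$\mathbb E_S\sum_{\emptyset\ne A\subseteq S}\|f_A\|_\infty\le\big((1+\gamma^2/d)^d-1\big)^{1/2}Z^{a/(a+1)}\le2\gamma Z^{a/(a+1)}.$$
Moreover, $\mathbb EZ^{a/(a+1)}\le\mu^{a/(a+1)}\le2\mu$.

Let $g(x)$ be the conditional measure of $\mathcal F$ when $S$ is fixed to $x$. Averaging over the samples outside $S$ shows that $\mathbb E(\max g-\min g)\le8\gamma\mu$, where the extrema are over the sampled box. This box contains two independent samples $x,x'$, so $\mathbb E|g(x)-\mu|\le\mathbb E|g(x)-g(x')|\le8\gamma\mu$. Hence $\mathbb E\max|g-\mu|\le16\gamma\mu$, and Markov's inequality finishes the proof. ∎

#### 2.1.3 Nearly independent coordinates

Call a distribution $\nu$ on a finite product $A_1\times\dots\times A_m$ *$\eta$-independent* if
$$(1-\eta)\sum_{u=1}^mD(Q_u\|\nu_u)\le D(Q\|\nu)\qquad\text{for every distribution }Q.$$
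This is the entropic independence of Anari et al. [3]. Related decompositions appear in work of Austin [5].

**Lemma 2.3.** *Let $0<\eta<1$, and let $U$ be the uniform distribution.*

(a) *Every $\nu$ is a finite mixture of $\eta$-independent distributions $\nu^W$ with $\mathbb E\sum_uD(\nu^W_u\|U_u)\le D(\nu\|U)/\eta$.*

(b) *If the columns of a random matrix are independent and each is $\eta$-independent, then its tuple of rows is $\eta$-independent.*

*Proof.* Put $\Phi(\nu)=(1-\eta)\sum_uD(\nu_u\|U_u)-D(\nu\|U)$. By compactness and Carathéodory's theorem, some finite mixture representing $\nu$ maximizes $\mathbb E\Phi(\nu^W)$. Suppose that $Q$ violates the defining inequality for a component $\nu'$. Write $\nu'=\alpha Q+(1-\alpha)Q'$ with $\alpha$ small. Then
$$\alpha\Phi(Q)+(1-\alpha)\Phi(Q')-\Phi(\nu')=\alpha\Big[(1-\eta)\sum_uD(Q_u\|\nu'_u)-D(Q\|\nu')\Big]+O(\alpha^2)>0,$$
which contradicts maximality. By subadditivity,
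$$-D(\nu\|U)\le\Phi(\nu)\le\mathbb E\Phi(\nu^W)\le-\eta\,\mathbb E\sum_uD(\nu_u^W\|U_u).$$
This proves (a).

For (b), expand the relative entropy of each row by the chain rule. By convexity, conditioning on all earlier columns can only increase each term. Apply the hypothesis to each column and sum. ∎

#### 2.1.4 Switching networks

**Fact 2.4.** *For $R\ge2$ there is a graph with $O(R\log R)$ edges, no isolated vertices and $R$ distinguished inputs, with the following property. Every partition of the inputs is induced by the components of a spanning subgraph in which each component contains an input.*

Indeed, a Beneš network [7] on $2^{\lceil\log R\rceil}$ lines can be partitioned into paths realizing any bijection between its inputs and outputs. Add a path through the outputs, assign surplus inputs to any part, and route each part to an interval.

### 2.2 Boards

Let $K$ be the least integer exceeding both $b+\log n$ and a large absolute constant. Put
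$$\delta=K^{-3},\qquad\varepsilon=K^{-10},\qquad q=K^2.$$
Choose $K\ll k\ll m\ll d\ll L$, where each number is a sufficiently large absolute power of the preceding one. Put $h=2m^3$. All implicit constants below are absolute.

A *board* of order $N\le n$ has $N$ *ports*, each with $d$ *slots*. Let $H$ be the set of all slots. Some ports may be *void*, and the others are distinct vertices of $[n]$. A *view* of a port gives each of its slots a symbol in $H\cup\{*,\circ\}$. A symbol in $H$ is a *partner*, $*$ means no edge, and $\circ$ will stand for an edge to a private gadget. The board also has the following data.

- Each port $v$ has a *class* $\mathcal F_v$ of views, whose partners belong to other non-void ports. Void ports have empty classes.
- Each slot $s$ has a *menu* $\mathbf p_s$, which is a random probability distribution on symbols, taking finitely many values. Its support contains at most $q$ slots, and contains any given slot with probability at most $q/|H|$. Menus are always drawn independently.

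A *configuration* declares some ports *live* and gives each of them a view in its class. The partner relations must form a matching $M$ on $H$ that agrees with all these views. The other ports are *dead*, and each may meet at most one edge of $M$. We also regard $M$ as a graph on the ports. The *frame* of a configuration consists of the set of live ports, the positions of the symbols $\circ$, and the edges of $M$ at dead ports.

**Definition 2.5.** A board *survives $i$ rounds* if there is one $i$-round transcript with the following property. For each frame and each partition $\Pi$ of the non-void ports, there is a graph $G_0$ on $[n]$ such that:

- **(S1)** for every configuration with this frame, $G_0\cup M$ produces that transcript;
- **(S2)** each component of $G_0$ contains a port, and the components induce $\Pi$;
- **(S3)** the neighborhood in $G_0$ of a live port depends only on the positions of its own symbols $\circ$.

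We next measure how much freedom a board offers. Put
$$\lambda_s=\mathbb E\,\mathbf p_s,\qquad w_s(t)=\frac{|H|\lambda_s(t)}{\delta},\qquad \Delta_v=\min\Big\{K^5,\ \log\frac1{(\prod_s\mathbf p_s)(\mathcal F_v)}\Big\},$$
where the product is over the slots of $v$. For a uniform port $v$ and independent uniform slots $s,t$, let
$$\rho=\mathbb E\min\{1,w_s(t),w_t(s)\},\qquad\theta=\mathbb E[1-\lambda_s(*)],\qquad B=\mathbb E\Delta_v.$$
The *quality* of the board is $\Gamma=\rho-K^2\theta-B/K^3\le1$.

**Proposition 2.6.** *Suppose that a board of order $N=LN'$, with $N'\ge L$, has quality $\Gamma\ge1/2$ and survives $i$ rounds. Then some board of order $N'$ and quality at least $\Gamma-O(K^{-2})$ survives $i+1$ rounds.*

### 2.3 Proof of Theorem 1.1

Suppose that $n\ge2L^{r+1}$, so that $r\le K$. Take $L^{r+1}$ ports and give each a private neighbor, its mirror. (Holm and Lolck [9] use mirror vertices for a similar purpose.) To form $G_0$, join each port to its mirror and join the mirrors of each part of $\Pi$ by a path. Append all remaining vertices to one of these paths.

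Let $\mathcal F_v$ contain all views that use neither $\circ$ nor a slot of $v$. A menu puts mass $\delta$ on one uniform slot and the rest on $*$. This board survives zero rounds. It has $\rho=1$, $\theta=\delta$ and $B\le1$, so its quality is at least $1-2/K$.

Applying Proposition 2.6 $r$ times gives a board of order $L$ and quality $1-O(1/K)$ that survives $r$ rounds. Void ports have $\Delta_v=K^5$, so at least two ports are non-void. Declare every port dead. Choosing $\Pi$ with one part or with two parts gives a connected and a disconnected graph with the same transcript. A correct protocol therefore has $n<2L^{r+1}\le(b+\log n)^{Cr}$. ∎

## 3 Silent gadgets

Fix a board as in Proposition 2.6. Then $\rho\ge1/2$, $\theta\le K^{-2}$ and $B\le K^3$. By (S1) and (S3), the message of a live port in round $i+1$ is a function of its view. All other messages in that round are determined by the frame and $\Pi$. Call a change of configuration *silent* if it preserves the frame and the messages of the live ports.

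We build gadgets from randomly drawn ports. Accidental repetitions of a port are dealt with in Section 4.3.

A port is *strong* if $\Pr[\Delta_v<K^5]\ge1/2$. A slot is *regular* if its port is strong and $\lambda_s(*)\ge1/2$. A pair $\{s,t\}$ is *admissible* if both slots are regular and $w_s(t),w_t(s)\in[\delta,1/\delta]$. Markov's inequality gives
$$\mathbb E\big[\min\{1,w_s(t),w_t(s)\};\ \{s,t\}\text{ admissible}\big]\ge\rho-O(K^{-2}).\tag{3.1}$$

### 3.1 Nodes

A *node* consists of a uniform port $v$, a uniform sequence of $h$ distinct *active* slots of $v$, and $d^3$ independent menus for every slot of $v$. Let $\hat p_s$ be the average of the menus drawn for $s$. Let $S$ be the set of regular active slots.

An *assignment* gives each slot in $S$ a partner or $*$. A *padding* gives a symbol to every other slot of $v$. An assignment is *extendable* if a padding drawn from $\prod_{s\notin S}\hat p_s$ completes it to a view in $\mathcal F_v$ with probability at least $2^{-K^5-3}$.

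There are at most $(|H|+1)^h$ assignments. By random choice, some list of $O(2^{K^5}h\log|H|)$ paddings completes all extendable ones. Fix such a list without looking at the order of the active slots or at the menus of $S$. The *color* of an extendable assignment is the first suitable padding together with the resulting message. Other assignments have color $\bot$. There are at most $2^{K^6}$ colors.

When we use a node, its port is live and the partners in its padding are dead. Changing the assignment within one color thus preserves the node's message and its part of the frame. If $v$ is not strong, we leave it unused and give the empty assignment a color other than $\bot$.

**Lemma 3.1.** *Give each active slot of a random node four independent uniform slots as candidates. With probability at least $1-d^{-1/3}$, no assignment using only $*$ and admissible candidates has color $\bot$.*

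*Proof.* Fix a strong port $v$. Consider the fraction of choices of one drawn menu per slot for which $\Delta_v<K^5$. Its mean is at least $1/2$. Its variance is at most $d^{-2}$, because two random choices share a menu with at most this probability. Hence $(\prod_s\hat p_s)(\mathcal F_v)\ge2^{-K^5-2}$ except with probability $16/d^2$.

Apply Lemma 2.2 with $p=K^7$. Up to an error of $hp^2/d^3$, the samples come from distinct menus. They are then independent samples from the $\lambda_s$, independent also of the menus outside $S$.

A candidate, replaced by $*$ if it is inadmissible, has a law bounded by $\lambda_s/\delta^2$. We can therefore couple the candidates with the samples so that each $s\in S$ has $*$ and all its admissible candidates among its samples, except with probability $h2^{-\Omega(K)}$. All these errors sum to at most $d^{-1/3}$. ∎

### 3.2 Tokens and groups

A *letter* is a pair $(t,c)\in H\times\{0,1\}$. Offering it to a slot $s$ creates the edge $\{s,t\}$ if $c=1$ and the pair is admissible. Otherwise it creates no edge.

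Offering letters to the first $k$ active slots of a node, with no edges at its other active slots, defines a coloring of the words of length $k$. Apply Lemma 2.1 to this coloring before looking at the order of these $k$ slots. A *mover* is a node together with the cell of a uniform word. Partners specified by its kernel will be dead. Its first active slot is its *outer slot*.

A letter is *good* for a mover if the cell's color is not $\bot$, the first coordinate is outside the kernel, and fixing that coordinate to the letter leaves at least half of the cell's density. A *token* is a mover with an independent uniform letter at its outer slot; any resulting partner is dead. If the letter is not good, the token is left unused and has no edges.

A *group* consists of $Kk^2$ independent nodes, called *hubs*, with a fair bit for each active slot. Its $j$th *berth*, for $j\le h$, consists of the $j$th active slots of the hubs and their bits. Using a fixed indexing of the hubs, we arrange a berth as $K$ tables. Each table lists $k$ independent uniform letters for each of the $k$ coordinates.

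To *dock* a mover with a good letter at a berth, take the first word in its cell that begins with this letter and whose other non-kernel letters come from one table. Create the edges specified by this word. The mover has the same color wherever it docks. The *color of a group* is the tuple of its hubs' colors, or $\bot$ if a hub has color $\bot$ or a docking is impossible. There are at most $2^\ell$ group colors, where $\ell=K^7k^2$.

**Lemma 3.2.**

(a) *A uniform letter is good for a random mover with probability at least $1-k^{-1/3}$.*

(b) *Give each berth of a random group up to four candidate tokens, all independent. With probability at least $1-d^{-1/4}$, no way of docking at most one candidate per berth gives color $\bot$.*

*Proof.* Except with probability $d^{-1/3}+2^{-K}$, the cell has a color other than $\bot$ and satisfies $|I|+\log(1/\mu)\le2K^6$. Given the cell, the outer slot is a uniform coordinate. By subadditivity, its marginal has expected distance $O(K^3/\sqrt k)$ from uniform. This proves (a).

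For (b), fix a good letter and let $\mu'$ be the density that it leaves. Fixing $j$ more coordinates leaves density at most $4\cdot2^j\mu'$. Let $Z$ be the fraction of choices from one random table that give a word in the cell. Then $\mathbb EZ=\mu'$ and
$$\mathbb EZ^2\le4\mu'^2(1+1/k)^k\le11\mu'^2.$$
So each table succeeds with probability at least $1/11$, and docking fails with probability $2^{-\Omega(K)}$.

Each hub slot can be joined only to one specified slot of each candidate token. For a fixed hub, these slots are independent and uniform. Now apply Lemma 3.1 and a union bound. ∎

### 3.3 Leaves

A *leaf* consists of a mover, a group, and two tokens for each of the berths $2,\dots,m$. The mover uses berth 1. Its outer slot is also called the outer slot of the leaf. Fix a *reference color* by offering the mover a uniform letter, treating it as a token, and docking a random one of the two tokens at each other berth.

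The leaf *takes* a letter $y$ if $y$ is good for the mover and, when the mover is docked with $y$, some choice of tokens gives the reference color, which is not $\bot$. Fix such a choice for each $y$. The other $m-1$ tokens are *released* and must be docked elsewhere.

**Lemma 3.3.** *A random leaf takes a uniform letter with probability $1-O(k^{-1/3})$.*

*Proof.* Let $\mathcal L(X)$ be the law of the group color when berth 1 holds $X$ and the other berths make uniform choices. Suppose first that berth 1 also chooses uniformly between two independent tokens $X,Y$. The color has at most $\ell$ bits, and the $m$ choices are independent and play symmetric roles. Given the group and the tokens, the color therefore has expected mutual information at most $\ell/m$ with the first choice. Thus
$$\mathbb E\,\mathrm{TV}(\mathcal L(X),\mathcal L(Y))=O(\sqrt{\ell/m}).$$
The mover with its reference letter and the mover with a fresh letter are each distributed as a token. Comparing both with an independent token gives the same bound for them. So the reference color remains attainable except with probability $O(\sqrt{\ell/m})$. Lemma 3.2 bounds the other failures. ∎

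### 3.4 Blocks

A *pair* consists of two leaves and a bit $c$. Each leaf is offered the letter formed by the other's outer slot and $c$. The pair is *sound* if both leaves take their letters.

A *block* consists of a group, called its *bin*, and $m$ pairs, each with an additional spare bit. All bits are fair, except that the first pair has bit 0 and spare bit 1. The first leaf of the first pair is the *head*, and its outer slot is the *head slot*.

When the block is *at rest*, its sound pairs are set up and their released tokens are docked in the bin. A token's berth is determined by the index of its pair, its leaf's position in the pair, and its own index in the leaf. Unsound pairs are unused.

Take two blocks whose $j$th pairs are $(x,x')$ and $(y,y')$. The *exchange at $j$* replaces these by $(x,y)$ and $(x',y')$, respectively, and swaps the two bits with their spares. The index $j$ is *usable* if all four pairs are sound. A *switch* is a set of usable indices containing 1 whose exchanges preserve the colors of both bins, neither of which is $\bot$.

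For each unordered pair of blocks, fix an order and, if possible, a switch in that order. Performing the switch is silent. It joins the two head slots whenever they form an admissible pair.

**Lemma 3.4.** *Two independent random blocks have a switch with probability $1-O(k^{-1/3})$.*

*Proof.* It suffices to treat each of the two orders. At the cost of a factor 16, assume that the bits at index 1 are fair too. The indices are now symmetric. Exchanges preserve both the distribution and the set of usable indices.

We may therefore generate the two blocks by sampling them and then applying a uniform set of usable exchanges. The bin colors partition the cube of these sets into at most $2^{2\ell}$ classes. A class on which $j$ coordinates are constant has density at most $2^{-j}$. So the class of a uniform point has at most $2\ell$ constant coordinates in expectation. By symmetry, index 1 is usable and constant with probability at most $2\ell/m$.

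Index 1 is unusable with probability $O(k^{-1/3})$ by Lemma 3.3. A bin has color $\bot$ with probability at most $2d^{-1/4}$. In every other case a switch exists. ∎

## 4 Proof of Proposition 2.6

A switch conceals one edge, but a new port must have $d$ slots. We give each slot its own block and let $m$ ports share the groups that hold the tokens. One of these ports becomes a new port, and the others compensate for changes in its view.

### 4.1 Arrays

An *array* has $m$ independent uniform ports, called *centers*. Its *cell* $(u,j)$ is the $j$th slot of the $u$th center. One uniformly chosen row is the *main row*.

Each center draws menus. If $\Delta_v<K^5$, it draws a *default view* from their product, conditioned on $\mathcal F_v$. Otherwise it is *idle* and will not be used; for bookkeeping, we draw its default view from $\prod_s\lambda_s$.

Each cell $s$ has an *own block*, drawn conditionally on having head slot $s$. From this block we omit the head's mover, the head's group and the bin. The center supplies the head slot. Each column has two new groups. One receives the tokens that would have docked at the omitted head groups, and the other receives those that would have docked at the omitted bins. Different cells use disjoint berths, of which $h=2m^3$ suffice.

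An *entry* of a cell is $*$, $\circ$ or a block. A block stands for its head slot in the center's view. The *prior* of the cell $s$ draws a symbol from $\lambda_s$ and, if the symbol is a slot, draws a block with that head slot. Extend the default views to *default entries* in the same way.

An entry is *stuck* in any of the following cases:

- the center is idle;
- the entry is $\circ$;
- it is a block whose head slot does not form an admissible pair with $s$, or which has no switch with the own block.

We realize an unstuck block by switching it with the own block. For every other entry, the own block rests. If the entry of a non-idle center is a stuck block, we join $s$ to its head slot, make that port dead, and discard the block.

The entries of a column determine its *color*: the pair of colors of its two groups, or $\bot$ if either is $\bot$. For the default entries, every berth has at most four candidate tokens. Within each group these are independent, since tokens are independent of head slots. By Lemma 3.2, the default color is $\bot$ with probability at most $2d^{-1/4}$. In that case we discard the column's groups and blocks and realize its default entries like stuck ones.

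Finally, each cell has a *pool*: its default entry and $q-1$ independent entries from its prior, in random order. The unstuck blocks in the pools are *private* to the array, and rest when they are not chosen.

A *solution* chooses one entry per cell, not necessarily from the pools, such that:

- an entry differs from the default only if both are unstuck and the column's default color is not $\bot$;
- every column has its default color;
- every non-idle center has a view in its class, with its default message.

Passing from the default entries to a solution is silent.

### 4.2 The freedom of the main row

A *marking rule* marks entries independently, with probabilities depending only on the entry, the own block and whether the center is idle. It marks all stuck entries, and marks $*$ only at idle centers. A cell is *frozen* if its default entry is marked or its column has default color $\bot$. Let $A_{uj}$ consist of the default position in the pool if the cell is frozen, and of all unmarked positions otherwise. Write $A_j$ for this set in the main row, and put $B_0=\mathbb E[\Delta_v;\ \Delta_v<K^5]$.

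**Lemma 4.1.** *For every marking rule there are random distributions $\nu_j$ on $A_j$, each computed from the data of column $j$ and independent randomness, such that the following hold. Here $j$ is uniform.*

(a) *The expected distance of $\nu_j$ from the uniform distribution on $A_j$ is at most $\varepsilon$.*

(b) *There is a random distribution $\pi$ on $\prod_jA_j$, supported on choices that extend to solutions within the pools, with $\mathbb ED(\pi\|\prod_j\nu_j)\le B_0+O(K)$.*

(c) *The $j$th cell of the main row is frozen with probability $O(K^{-2})$. A uniform position in $A_j$ holds an entry other than $*$ with probability at most $\theta+\varepsilon$.*

*Proof.* Condition on the centers, on which of them are idle, on the own blocks and on the column groups. Let $Q$ be the law of the default entries and $\mu$ the product of their priors. For each center, conditioning on not being idle costs at most one bit on average, and conditioning on its class costs $\Delta_v$. By convexity,
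$$\mathbb ED(Q\|\mu)\le m(B_0+1).\tag{4.1}$$
By subadditivity, we may compute any probability concerning one random column under $\mu$, with error at most $\sqrt{m(B_0+1)/d}$.

Let $I_j\in[q]^m$ list the default positions in column $j$. Let $Z_j$ consist of the column's marked pools, its sets $A_{uj}$ and its default color. Under $\mu$, the columns are independent. Given $Z_j$, the vector $I_j$ is uniform on the points of $\prod_uA_{uj}$ having that color. This law has expected relative entropy at most $2\ell$ with respect to the uniform law on $\prod_uA_{uj}$.

Decompose it by Lemma 2.3(a), with $\eta=K^{-2}$. Draw the index $W_j$ of a component from its conditional law given $Z_j$ and $I_j$. We use the same rule for drawing $W_j$ under $Q$. Let $\nu^j$ be the chosen component, and let $\nu_j$ be its marginal in the main row. Under $\mu$, this marginal has expected relative entropy at most $2\ell K^2/m$ with respect to uniform. This proves (a).

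Let $Y$ be the default messages of the non-idle centers, which have at most $mb$ bits. Let $Q'$ be the law of $I$ given $(Z,W,Y)$ under $Q$. Every point in its support is a solution. By (4.1) and the chain rule,
$$\mathbb ED\Big(Q'\,\Big\|\prod_j\nu^j\Big)\le m(B_0+1+b).$$
Let $\pi$ be the marginal of $Q'$ in the main row. This row is uniform and independent of everything else, so Lemma 2.3(b) gives
$$\mathbb ED\Big(\pi\,\Big\|\prod_j\nu_j\Big)\le\frac{B_0+1+b}{1-K^{-2}}\le B_0+O(K).$$
This proves (b).

A cell is frozen only if its center is idle, its default entry is not $*$, or its column has color $\bot$. These events have total probability $O(K^{-2})$. Finally, work under $\mu$ and ignore freezing caused by $\bot$. Replacing the default position by a uniform element of $A_j$ then preserves the law of the entry. This proves (c). ∎

The *first marking* marks only the stuck entries. A cell of the main row *accepts* a block $P$ if the cell is not frozen under this marking, $P$ is unstuck there, and some solution has $P$ in this cell and pool entries elsewhere.

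**Claim 4.2.** *For a random cell of the main row and an independent random block, the probability that the block is unstuck but not accepted is $O(K^{-2})$.*

*Proof.* By Lemma 4.1(a), (b) and subadditivity, the marginal $\pi_j$ has expected distance at most $2\varepsilon$ from uniform on $A_j$. Its support therefore misses at most $2\varepsilon q$ positions of $A_j$ on average. In an unfrozen cell, every block in that support is accepted.

Acceptance does not depend on the non-default entries of the cell's own pool, so each of these behaves like a fresh entry from the prior. Hence a fresh entry is an unstuck, unaccepted block in an unfrozen cell with probability at most $4\varepsilon$. On admissible pairs, the prior is at least $\delta^2$ times the law of a random block. Since $4\varepsilon/\delta^2=4K^{-4}$, the claim follows from Lemma 4.1(c). ∎

Let $z$ be a random main-row cell of an independent array. Its own block $P(z)$ is distributed as a random block. The *second marking* marks the stuck entries and tests each unstuck block $P$ as follows. It draws $z$ conditionally on $P(z)=P$, and marks $P$ unless $z$ accepts the own block of the cell containing $P$.

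An entry from the prior of $s$, together with its second mark, can then be generated in the following way.

**(G)** Draw $z$, and let $t$ be the head slot of $P(z)$. If $P(z)$ is unstuck at $s$ and $z$ accepts the own block of $s$, *keep* $P(z)$ as an unmarked entry with probability $\delta w_s(t)\le1$. If it is not kept, draw an entry from the prior conditioned on being $*$ or marked.

### 4.3 The new board

Draw $N'$ independent arrays and $10d^8N'$ further independent pairs of blocks. Call each of these a *unit*. A unit involves at most $d^7$ ports, including those in its menus and letters. Each draw produces any given port with conditional probability at most $q/N$. A unit *clashes* if one of its ports is produced by two different draws, in that unit or elsewhere. This has probability at most $d^{O(1)}/L$, which is negligible by our choice of $L$.

The new ports are the centers of the main rows, and their cells form the new set of slots $H'$. A new port is void if it is idle or its array clashes. We discard the arrays of void ports.

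**Classes.** In a new view, $*$ denotes the entry $*$, and $\circ$ denotes the default entry when that entry is not $*$. A partner $z\in H'$ denotes the entry $P(z)$. We permit it only if $z$ belongs to another non-void port and accepts the own block of the cell. A view lies in the new class if its entries, together with some pool entries in the other rows, form a solution.

**Menus.** Fix the outcomes of the second marking in every array. To draw a menu for the $j$th cell of a main row, redraw its $q-1$ non-default entries by (G), taking $z$ uniformly from $H'$. Shuffle the pool and compute $\nu_j$ with fresh randomness. Translate the default position to $\circ$ or $*$ as above, other entries $*$ to $*$, and each kept entry to its slot $z$. The image of $\nu_j$ is the menu.

Given the arrays, these menus are independent. Each contains at most $q$ slots, and contains a given slot with probability at most $q/|H'|$. We have thus defined a board.

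**Claim 4.3.** *Its quality satisfies $\mathbb E\Gamma'\ge\Gamma-O(K^{-2})$.*

*Proof.* Except with probability $(qd+1)^2/N'$, the draws of $z$ for one port lie in distinct arrays other than its own. Up to negligible error, its menus therefore have the joint law in Lemma 4.1, and none of the arrays involved clashes. An idle center accepts nothing, so its slots are never kept.

On this event, if the port is not idle, every point in the support of $\pi$ gives a view in the new class. Hence
$$\mathbb EB'\le B_0+O(K)+K^5\Pr[\text{idle}]=B+O(K).$$
Lemma 4.1(a) and (c) give $\mathbb E\theta'\le\theta+O(\varepsilon)$.

To estimate $\rho'$, replace each $\nu_j$ by the uniform distribution on $A_j$. This changes $\mathbb E\rho'$ by $O(\varepsilon/\delta)$. Take two random new slots $s',t'$. Up to negligible error they lie in independent arrays, and the underlying old slots $s,t$ are independent and uniform.

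Suppose that $\{s,t\}$ is admissible, the two own blocks have a switch, neither cell is frozen, and each accepts the other's own block. Each of the $q-1$ draws for $s'$ then keeps $t'$ with probability $\delta w_s(t)/|H'|$, and gives it weight at least $1/q$. So $w'_{s'}(t')\ge(1-1/q)w_s(t)$, and the same holds in the other direction. By (3.1), Lemma 3.4, Lemma 4.1(c) and Claim 4.2, we get $\mathbb E\rho'\ge\rho-O(K^{-2})$. The three estimates prove the claim. ∎

Call one of the further pairs of blocks a *link* if it does not clash, has a switch, and has admissible head slots. By (3.1) and Lemma 3.4, the last two conditions hold with probability at least $1/3$, independently for different pairs. Chebyshev's and Markov's inequalities show that there are at least $d^8N'$ links with probability at least $1-K^{-2}$.

Since $\Gamma'\le1$, some outcome has this many links and also has $\Gamma'\ge\Gamma-O(K^{-2})$. Fix such an outcome.

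### 4.4 Surviving the next round

We first fix the old partition $\Pi$. Call the old ports used by the retained arrays *terminals*. There are at most $d^7N'$ of them, so Fact 2.4 gives a network with one input per terminal and at most $d^8N'$ edges. Assign a different link to each edge.

The parts of $\Pi$ correspond to the vertices of this network. Each terminal goes into the part of its input. For each network edge, the ports of one block of its link go into the part of one endpoint, and those of the other block go into the part of the other endpoint. All remaining non-void ports are unused and go into an arbitrary part.

A resting link has no edge between its two blocks, whereas a switched link has at least one. We can therefore silently impose any partition on the terminals, with every vertex connected to a terminal.

Now consider a new configuration with matching $M'$. Choose a solution in each retained array:

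- for a live new port, use a solution witnessing that its view is in its class;
- for a dead new port with one edge, use a solution witnessing that it accepts its partner's own block;
- for any other new port, use the default entries.

The second case is possible because the partner is live and its view lies in its class. For each edge of $M'$, both arrays use the same fixed switch between their own blocks. These solutions therefore combine into an old configuration $M\supseteq M'$, obtained silently from the default one. With $\Pi$ fixed, all configurations obtained in this way produce the same transcript for $i+1$ rounds.

For each new frame, carry out this construction for just one configuration with that frame, and put $M_0=M\setminus M'$. Let $M''$ be the matching of any other configuration with the same frame. Passing from $M$ to $M_0\cup M''$ changes only the views of live new ports. Their new views lie in their new classes, so their old views lie in their old classes and give the default messages. Thus $M_0\cup M''$ produces the same transcript.

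We next check that $M_0$ does not connect two new ports. In $M_0$, a new port is adjacent only to dead ports and to head movers of its private blocks. Such a mover is otherwise adjacent only to dead ports and to hubs of its own leaf. Those hubs are otherwise adjacent only to dead ports and to tokens docked there. The remaining neighbors of these tokens are dead, and a dead port has at most one edge. So the component contains no other new port.

Given a partition $\Pi'$ of the non-void new ports, we can therefore merge the components of $M_0$ into a partition of the terminals that induces $\Pi'$ and has a new port in every part. Set the links to impose it. Let $G_0'$ be the union of the old $G_0$, the graph $M_0$ and the edges of the links.

We have just verified (S1) and (S2). The neighborhood in $G_0'$ of a live new port consists of its fixed neighborhood in $G_0$ and the default partners of its slots labelled $\circ$. This gives (S3). The new board survives $i+1$ rounds, which proves Proposition 2.6. ∎

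## 5 Conclusion and future work

We determined, up to a constant factor, how many rounds a deterministic learner needs to find the components of a graph from messages about individual neighborhoods, for every message length between $\log n$ and $n$.

We have not optimized the constant $C$, and the exact exponent of the message length for a fixed number of rounds remains to be found. For one-bit messages, there is still a gap between the $\Omega(\log n)$ rounds of [14] and the $O(\log^2n/\log\log n)$ rounds that follow from [10]. It would also be interesting to extend the adversary to learners that can distribute a total budget of bits unevenly among the vertices.
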